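\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DRO}{\mathrm{DRO}}
\allowdisplaybreaks

\title{Sharp Minimax Regret for Distributionally Robust\\ Batch Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy learned from logged data is often deployed on a different population. Si, Zhang, Zhou and Blanchet proposed to maximize its worst-case value over a KL ball of radius $\delta$. They bounded the regret by $O(\kappa/(b\eta\sqrt n))$, where $\kappa$ is the entropy integral of the policy class, $\eta$ is the overlap, and $b$ is a lower bound on the reward density. In this paper, we determine the minimax regret of proper learning over classes of a given graph dimension. The answer holds up to universal constants, jointly in $n$, $\eta$, $\delta$, $b\in[0,1/4]$, the dimension and the number of actions. We first show that one weighted pseudo-observation of zero reward makes the plug-in rule attain this rate without knowledge of $b$. We then prove a matching lower bound. For two actions, the factor $1/(b\eta)$ becomes $1/\sqrt{b\eta}$ at the hardest radius and $1/\sqrt\eta$ when $\delta\le\sqrt b\log(e/b)$. Finally, we obtain sharp rates for discrete rewards and for Cressie--Read divergences.
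\end{abstract}

\section{Introduction}

Records of past decisions are now a standard input to personalization. A firm logs the features of each customer, the action taken and the outcome, and then fits a rule for future customers. Those customers may come from another market or another year. Si, Zhang, Zhou and Blanchet \cite{si} account for this by scoring a policy in the worst environment within KL-divergence $\delta$ of the logged one. That environment magnifies low rewards, so the amount of data needed depends on how often low rewards are seen. Two examples show the range.

$\bullet$ \textit{Promotions.} Many customers ignore any given offer. The worst outcome is common, and its frequency is easy to estimate.

$\bullet$ \textit{Lending.} A total loss is rare. It may be absent from the records that match a candidate policy, and yet have a large effect on that policy's robust value.

\subsection{Main Challenges}

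Scale rewards to $[0,1]$. Suppose that each action is logged with probability at least $\eta$ and that reward densities are at least $b>0$. The main theorem of \cite{si} (their Theorem 2) states that, with probability $1-\varepsilon$, the plug-in policy has robust regret of order at most
\begin{equation}\label{eq:old}
\frac{\kappa^{(n)}(\Pi)+\sqrt{\log(2/\varepsilon)}}{b\,\eta\sqrt n},
\end{equation}
where $\kappa^{(n)}(\Pi)$ is the Hamming entropy integral of the policy class. Their lower bound, for two actions and $\delta\le0.226$, has order $\kappa^{(n)}(\Pi)/\sqrt n$. The gap is a factor $(b\eta)^{-2}$ in sample size, and neither bound shows what a larger radius costs. There are two obstacles to closing it.
\begin{enumerate}
\item \textbf{Many scales.} The robust value is a nonlinear function of the whole reward distribution. It is most sensitive to rare events, whose probabilities are estimated with the smallest absolute error. These two effects must be balanced at every scale.
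\item \textbf{Unseen outcomes.} The empirical distribution does not inherit the density bound. This can make the plug-in policy strictly suboptimal (Example~\ref{ex:plugin}).
\end{enumerate}
We therefore ask: \textit{for a given radius, overlap and rarity of bad outcomes, what is the smallest achievable robust regret, and which rule achieves it?}

\subsection{Our Message and Managerial Insights}

The answer is an explicit rate $\omega$ (Definition~\ref{def:rate}). Theorem~\ref{thm:upper} attains it for every policy class. Theorem~\ref{thm:lower} shows that, on a suitable class of the same dimension, no rule that selects a policy from the class does better. The two bounds differ by a universal constant.

For instance, take two actions, VC dimension $G$ and $0<b\le1/4$, and put $\delta^*=\log(b^{-1}\log(e/b))$. Once $n$ passes an explicit threshold, the minimax regret has order
\begin{equation}\label{eq:headline}
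\sqrt{\frac{G}{n\eta}}\times
\begin{cases}
1+\dfrac{\delta}{\sqrt b\,\log(e/b)}, & \delta\le\delta^*,\\[3mm]
\sqrt\delta\,e^{-\delta/2}/b, & \delta>\delta^*.
\end{cases}
\end{equation}
This has three practical consequences. First, robustness costs only a constant factor in data while $\delta\le\sqrt b\log(e/b)$. Second, the cost peaks near $\delta^*$, where the sample size must grow by a factor $1/b$. It then falls, because all robust values approach zero. Third, the sample size scales as $1/\eta$, as it does without robustness.

The density bound cannot be dropped cheaply. For $b=0$ and $n\eta\ge G$, the minimax regret has order $\min\{1,\sqrt{G/(n\eta)}+\delta/\log(en\eta/G)\}$. The rate $\omega$ describes the whole passage from this logarithmic behavior to \eqref{eq:headline}.

\subsection{Related Work}

Non-robust policy learning is treated in \cite{kt,aw,jin}, where the role of overlap is well understood. For our objective, the closest work after \cite{si} is by Kallus, Mao, Wang and Zhou \cite{kallus}. They allow an unknown logging policy, which we do not. Their bound keeps the factor $1/(b\eta)$ and also depends on $1/\delta$ and on a lower bound for the dual variable. Other papers change the uncertainty set, to concept drift \cite{wang}, covariate shift \cite{mandal} or factored optimal transport \cite{luong}. Wan, Li and Wu \cite{wan} study general risk functionals of the reward distribution, with bounds matching up to logarithmic factors. Bounds for KL-robust reinforcement learning, where the smallest transition probability plays a role like that of $b$, appear in \cite{wdbz}.

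Several results are known with full feedback. Duchi and Namkoong \cite{dn} found the distribution-free exponent of $n$ for Cressie--Read balls. Li \cite{li} characterized the cost of estimating a single worst-case expectation. For KL this cost is exponential in $\delta$ divided by the accuracy, so the logarithmic rate at $b=0$ is known for one fixed random variable. Aigner-Horev, Rosenberg and Weiss \cite{arw} treat VC classes under the $0$--$1$ loss and Cressie--Read balls, up to logarithmic factors in the agnostic case. They combine scale-sensitive deviations with the slope of a scalar risk map. Our upper bound follows the same principle, but general rewards admit no scalar map, and Lemma~\ref{lem:sens} takes its place.

We borrow several other ideas. Reducing regret to uniform convergence of distribution functions, and the Bernoulli lower-bound instances, come from \cite{si}. The peeling argument is standard \cite{gk}. Our hard policy class is modeled on the proper-learning lower bound of Hanneke, Larsen and Zhivotovskiy \cite{hlz}. Moving empirical mass to the worst outcome goes back to Anderson \cite{anderson}, and add-one smoothing has been used with KL balls in \cite{panaganti}. To our knowledge, the joint rate $\omega$, including \eqref{eq:headline}, is new.

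\section{A Distributionally Robust Formulation and Its Rate}

\subsection{Batch Contextual Bandits}

There are $d\ge2$ actions, forming a set $\mathcal A$. A context $X\in\mathcal X$ and potential rewards $(Y(a))_{a\in\mathcal A}$ have joint law $\P_0$. A known policy $\pi_0(\cdot\mid X)$ draws the action $A$. We observe $n$ independent copies $(X_i,A_i,Y_i)$ of $(X,A,Y(A))$. For a deterministic policy $\pi$, put $F_\pi(t)=\P_0(Y(\pi(X))\le t)$.

\begin{assumption}\label{as:basic}
Given $X$, the action is independent of the potential rewards. Moreover, $\pi_0(a\mid x)\ge\eta>0$ and $0\le Y(a)\le1$ for all $a$ and $x$.
\end{assumption}

\begin{assumption}\label{as:floor}
For some $b\in[0,1]$, one of the following holds for all $\pi$ in the policy class $\Pi$.
\begin{enumerate}
\item Continuous case: $F_\pi(t)\ge bt$ for $t\in[0,1]$.
\item Discrete case: $F_\pi(0)\ge b$.
\end{enumerate}
\end{assumption}

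Note that $\eta\le1/d$. Assumption~\ref{as:floor} is vacuous for $b=0$. It is implied by the conditional density or mass bound of \cite{si}, once the smallest discrete reward is translated to zero. For rewards in $[0,M]$, multiply all regrets by $M$; a density bound $\underline b$ then corresponds to $b=\underline bM$.

\subsection{Distributionally Robust Policy Learning}

Fix $\delta>0$. Following \cite{si}, the robust value and regret are
\[
Q_\DRO(\pi)=\inf_{D(\P\|\P_0)\le\delta}\E_\P[Y(\pi(X))],\qquad
R_\DRO(\pi)=\sup_{\pi'\in\Pi}Q_\DRO(\pi')-Q_\DRO(\pi).
\]
We identify a law on $[0,1]$ with its distribution function. By strong duality (\cite[Theorem 1]{hh}; \cite[Lemma 1]{si}), $Q_\DRO(\pi)=\rho(F_\pi)$, where
\begin{equation}\label{eq:dual}
\rho(H)=\sup_{\lambda>0}\ -\frac1\lambda\Big(\log\int e^{-\lambda t}\,dH(t)+\delta\Big).
\end{equation}

The \emph{graph dimension} of $\Pi$ is the VC dimension of the sets $\{(x,a):\pi(x)=a\}$, $\pi\in\Pi$. Let the integer $G\ge1$ be an upper bound for it. The \emph{Natarajan dimension} $N$ is the largest number of contexts $x_i$ with actions $a_i\ne a_i'$ such that $\Pi$ realizes all choices $\pi(x_i)\in\{a_i,a_i'\}$. We have $N\le G$, and for $d=2$ both dimensions equal the VC dimension. We assume that empirical maximizers exist and that the empirical processes below are pointwise measurable.

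We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to universal constants, and $C,c$ for such constants.

\subsection{The Rate}

Fix a confidence parameter $z\ge0$. For $x\in(0,1]$ define
\[
\ell(x)=\log(e/x),\qquad \xi(x)=\sqrt{\frac{G\log(ed/x)+z}{n\eta x}},\qquad v(x)=x\,\xi(x).
\]
We shall see that an event of probability $x$ is estimated with relative error $\xi(x)$. The rate depends on the order of three probabilities:
\begin{itemize}
\item The \emph{floor} is $p=b/\ell(b)$ in the continuous case and $p=b$ in the discrete case, with $p=0$ if $b=0$.
\item The \emph{reach} is $q=e^{-\delta}$. It is the smallest probability of an event that the adversary can make certain.
\item The \emph{resolution} $u$ solves $\xi(u)=1$. We set $u=1$ if $\xi(1)>1$.
\end{itemize}
In the discrete case we assume $p\le q$, since otherwise every policy has robust value zero.

\begin{definition}\label{def:rate}
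The rate is
\[
\omega=\begin{cases}
\xi(1)+\delta\,\xi(p)/\ell(p)^2, & u\le p\le q\quad\text{(regime I)},\\[1mm]
\xi(1)+\dfrac{\delta}{\ell(u)}\cdot\dfrac{\ell(p/u)}{\ell(p)}, & p<u\le q\quad\text{(regime II)},\\[3mm]
\ell(p/q)/\ell(p), & p\le q<u\quad\text{(regime III)},\\[1mm]
(q/b)\min\{1,\xi(q)\}, & q<p\quad\text{(regime IV)}.
\end{cases}
\]
For $p=0$, the ratios $\ell(p/u)/\ell(p)$ and $\ell(p/q)/\ell(p)$ are read as $1$. We write $\omega_0$ for the value of $\omega$ at $b=0$.
\end{definition}

Formula \eqref{eq:headline} is the continuous case with $d=2$, $z=0$ and $u\le p\wedge q$.

\section{Distributionally Robust Policy Evaluation}\label{sec:eval}

\subsection{Algorithm}

Define the weighted and the self-normalized empirical distribution functions
\[
\bar F_\pi(t)=\frac1n\sum_{i=1}^n\frac{\one\{A_i=\pi(X_i),\,Y_i\le t\}}{\pi_0(A_i\mid X_i)},\qquad
\hat F_\pi(t)=\frac{\bar F_\pi(t)}{\bar F_\pi(1)},
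\]
with $\hat F_\pi\equiv1$ if $\bar F_\pi(1)=0$. The estimator of \cite{si} is $\hat Q_\DRO(\pi)=\rho(\hat F_\pi)$. For a law $H$, let $H^x=(1-x)H+x$ be its mixture with mass $x$ at zero.

\begin{definition}
The regularized estimator is $\tilde Q_\DRO(\pi)=\rho(\hat F_\pi^{\,u})$.
\end{definition}

Thus we append one observation of zero reward, give it weight $u$, and run the evaluation algorithm of \cite{si} on the enlarged sample. The weight depends on neither $b$ nor $\delta$.

\subsection{Theoretical Guarantee of Policy Evaluation}

\begin{theorem}\label{thm:eval}
Under Assumptions~\ref{as:basic} and~\ref{as:floor}, for every $\beta\ge1$, with probability at least $1-e^{-\beta(1+z)}$,
\[
\sup_{\pi\in\Pi}\big|\tilde Q_\DRO(\pi)-Q_\DRO(\pi)\big|\le C\beta^8\omega.
\]
\end{theorem}

The proof rests on three lemmas. The first bounds the error of each estimated probability in terms of its size.

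\begin{lemma}\label{lem:conc}
Let Assumption~\ref{as:basic} hold, and let $u<1$ and $\beta\ge1$. With probability at least $1-e^{-\beta(1+z)}$,
\[
|\hat F_\pi(t)-F_\pi(t)|\le C\beta^2\,v(F_\pi(t)\vee u)\qquad\text{for all }\pi\in\Pi,\ t\in[0,1].
\]
\end{lemma}

The second is the main step. It converts such an error into an error of the robust value. For $B\ge1$, call a law $H$ \emph{$B$-admissible} if $BH$ satisfies the inequality required of $F_\pi$ in Assumption~\ref{as:floor}. Put
\[
\sigma(x)=\xi(1)+\frac{\delta\,\xi(x\vee p)}{\ell(x\vee p)^2}\quad\text{if }p\le q,\qquad
\sigma(x)=\frac{v(q)}b\quad\text{if }q<p.
\]

\begin{lemma}\label{lem:sens}
Let $H$ be $B$-admissible with $H(0)\ge x>0$. If a law $H'$ satisfies $H'\le H+\gamma\,v(H)$ on $[0,1]$ for some $\gamma\ge0$, then $\rho(H)-\rho(H')\lesssim B\gamma\,\sigma(x)$.
\end{lemma}

The third bounds the bias caused by the pseudo-observation.

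\begin{lemma}\label{lem:bias}
If $u\le q$, then $\sigma(u)\lesssim\omega$, and $0\le\rho(H)-\rho(H^u)\lesssim B\omega$ for every $B$-admissible $H$. If $u>q$, then $\rho(H)\le2\omega$ for every $1$-admissible $H$.
\end{lemma}

The proofs are in Appendix~\ref{app:eval}.

\section{Distributionally Robust Policy Learning}\label{sec:learn}

Let $\tilde\pi_\DRO$ maximize $\tilde Q_\DRO$ over $\Pi$, and let $\hat\pi_\DRO$, the policy of \cite{si}, maximize $\hat Q_\DRO$. For $u<1$ and a fixed $\lambda$ in \eqref{eq:dual}, both objectives rank policies in the same way. The policy step of the alternating scheme in \cite{si} is therefore unchanged. As in that paper, the guarantees concern exact maximizers.

\subsection{Statistical Performance Guarantee}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:basic} and~\ref{as:floor}, for all $n\ge1$, $\delta>0$ and $\beta\ge1$, with probability at least $1-e^{-\beta(1+z)}$,
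\[
R_\DRO(\tilde\pi_\DRO)\le C\beta^8\omega
\qquad\text{and}\qquad
R_\DRO(\hat\pi_\DRO)\le C\beta^8\min\{\omega_0,\ \omega+u/b\}.
\]
In particular, $z=\log(1/\varepsilon)$ gives $R_\DRO(\tilde\pi_\DRO)\lesssim\omega$ with probability at least $1-\varepsilon$, and $z=0$ gives $\E[R_\DRO(\tilde\pi_\DRO)]\lesssim\omega$.
\end{theorem}

Since $u\ge1/n$, we have $u\le(G\log(edn)+z)/(n\eta)$. So the unmodified policy also attains $\omega$ for large $n$, and for every $n$ when $b=0$.

\begin{corollary}\label{cor:compare}
Let $b>0$ and $z=\log(1/\varepsilon)$. For every $\delta>0$,
\[
\omega\lesssim\sqrt{\frac{G\log(ed)+\log(1/\varepsilon)}{b\,\eta\,n}}.
\]
If $G$ is the graph dimension and $n\ge G$, the right side is at most $C\sqrt{b\eta\log(ed)}$ times \eqref{eq:old}, and $u/b$ is at most $C\sqrt{\eta\log(ed)}$ times \eqref{eq:old}.
\end{corollary}

Because $\eta\log(ed)\le1$, both bounds in Theorem~\ref{thm:upper} imply \eqref{eq:old}. In the discrete case they also remove the dependence in \cite{si} on the number of reward values. The proofs are in Appendix~\ref{app:upper}. The next example shows that the plug-in policy needs a correction.

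\begin{example}\label{ex:plugin}
Take one context, two equally likely actions, $\delta=1$, $z=0$ and $s=1/\log n$. Each action yields $0$ with probability $b=1/n$. Otherwise action 1 yields $1$ and action 2 yields $1-s/2$. Here $u\asymp(\log n)/n$, so $\omega\asymp(\log\log n)/\log^2n$.

With probability tending to $e^{-1/2}-e^{-1}$, both actions are logged and only action 1 shows a zero. Mixing its empirical law with mass $s$ at zero costs divergence at most $s\log n=1$, by convexity. Its estimated value is thus at most $1-s$, and $\hat\pi_\DRO$ picks action 2. The regret is $s/2$ times the robust value of action 1, and that value tends to $1$ (take $\lambda=\log n$ in \eqref{eq:dual}). Hence $\E[R_\DRO(\hat\pi_\DRO)]\gtrsim1/\log n$ for large $n$, which is of larger order than $\omega$.
\end{example}

\subsection{Statistical Lower Bound}\label{sec:lower}

The lower bounds hold even under the stronger hypotheses of \cite{si}. Let $\mathcal P$ consist of the pairs $(\P_0,\pi_0)$ that satisfy Assumption~\ref{as:basic} and the following condition. In the continuous case, each $Y(a)$ has a conditional density at least $b$ on $[0,1]$ given $X$. In the discrete case, $Y(a)\in\{0,1\}$ and both values have conditional probability at least $b$. Throughout this subsection $z=0$ and $0\le b\le1/4$, and in the discrete case $b\le q/2$.

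\begin{theorem}\label{thm:lower}
For all $n,G\ge1$, $d\ge2$, $\eta\in(0,1/d]$ and $\delta>0$, there is a class $\Pi$ of graph dimension at most $G$, on a finite context space, such that every learning rule $\pi_n$ with values in $\Pi$ satisfies
\[
\sup_{\mathcal P}\E[R_\DRO(\pi_n)]\ge c\,\omega.
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give
\[
\sup_{\Pi:\ \mathrm{Graph}(\Pi)\le G}\ \inf_{\pi_n\in\Pi}\ \sup_{\mathcal P}\ \E[R_\DRO(\pi_n)]\asymp\omega.
\]
A slightly weaker bound holds for each individual class, even if the rule may leave the class.

\begin{theorem}\label{thm:every}
Let $\Pi$ have Natarajan dimension $N\ge1$, and suppose that $y=p\vee\frac N{n\eta}\le q$. Every learning rule $\pi_n$ satisfies
\[
\sup_{\mathcal P}\E[R_\DRO(\pi_n)]\ge c\sqrt{\frac N{n\eta}}\Big(1+\frac{\delta}{\sqrt y\,\ell(y)^2}\Big).
\]
\end{theorem}

In regime I this is within a factor $C\sqrt{(G/N)\log(ed/p)}$ of $\omega$. Both theorems are proved in Appendix~\ref{app:lower}.

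\section{Extension to $f$-divergence Uncertainty Sets}\label{sec:ext}

Fix $k>1$, and put $k_*=k/(k-1)$ and $c_k=(1+k(k-1)\delta)^{1/k}$. The Cressie--Read ball of radius $\delta$ consists of the laws whose likelihood ratio $Z$ satisfies $\|Z\|_k\le c_k$. By \cite{dn} (see \cite[Section 7]{si}), the robust value is $\rho_k(F_\pi)$, where
\begin{equation}\label{eq:dualk}
\rho_k(H)=\sup_{\alpha\in\mathbf R}\Big\{\alpha-c_k\Big(\int(\alpha-t)_+^{k_*}\,dH(t)\Big)^{1/k_*}\Big\}.
\end{equation}
Let $R^k_\DRO$ be the corresponding regret, and let $\hat\pi^k_\DRO$ maximize $\rho_k(\hat F_\pi)$. Define
\[
\omega^{(k)}=(b\vee u)^{1/k_*}\,\xi(b\vee u)\quad\text{if }k\le2,\qquad \omega^{(k)}=\xi(1)\quad\text{if }k>2.
\]

\begin{theorem}\label{thm:f}
Let $u<1$ and $\beta\ge1$. Under Assumptions~\ref{as:basic} and~\ref{as:floor}, with probability at least $1-e^{-\beta(1+z)}$,
\[
R^k_\DRO(\hat\pi^k_\DRO)\le C_k\,c_k\,\beta^2\omega^{(k)},
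\]
where $C_k$ depends only on $k$. Conversely, there are $b_0,c'>0$, depending only on $k$ and $\delta$, such that for $z=0$ and $b\le b_0$, Theorem~\ref{thm:lower} holds for $R^k_\DRO$ with $c'\omega^{(k)}$ in place of $c\,\omega$.
\end{theorem}

For continuous rewards, the factor $1/b$ in \cite[Theorem 4]{si} thus disappears when $k>2$. When $k\le2$ and $b\ge u$, it becomes $b^{1/2-1/k}\sqrt{\log(ed/b)}$. At $b=0$ the exponent of $n$ is that of \cite{dn,arw}, and the theorem adds the exact logarithmic factor for proper rules. The proof is in Appendix~\ref{app:ext}.

\section{Conclusion}

The minimax robust regret is governed by three probabilities: the floor of the reward distribution, the reach of the adversary and the resolution of the data. A single pseudo-observation gives an optimal rule that does not need to know the floor.

Some questions remain open. Our exact match concerns the hardest class of each dimension and rules with values in that class; for a particular class, Theorem~\ref{thm:every} leaves a gap. For discrete rewards we have no matching lower bound when $q/2<b<q$, just before all robust values vanish. It would also be useful to obtain $\omega$ with an estimated logging policy.

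\appendix
\section{Proofs of Main Results}

\subsection{Auxiliary Results}

We use three published facts.
\begin{enumerate}
\item[(F1)] \cite{haussler} Under any probability measure, a class of sets of VC dimension at most $V$ has an $L_1$ cover of radius $\epsilon\le1$ and size at most $e(V+1)(2e/\epsilon)^V$.
\item[(F2)] \cite[Corollary 5.1]{cck} Let $\mathcal F$ have envelope $\bar w\le1$. Suppose that, for all finitely supported $Q$ and $\epsilon\le1$, it has an $L_2(Q)$ cover of radius $\epsilon\|\bar w\|_{L_2(Q)}$ and size at most $(A_0/\epsilon)^V$, where $A_0\ge e$ and $V\ge1$. Let $\sup_fPf^2\le s^2\le P\bar w^2$ and $T=\sup_f|P_nf-Pf|$. Then $\E T\lesssim s\sqrt{\Gamma/n}+\Gamma/n$, where $\Gamma=V\log(A_0\|\bar w\|_{L_2(P)}/s)$.
\item[(F3)] \cite{bousquet} In the same setting, $T\lesssim\E T+s\sqrt{\theta/n}+\theta/n$ with probability at least $1-e^{-\theta}$.
\end{enumerate}

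We next record some elementary bounds. For $x,x'\in(0,1]$ we have $\ell(xx')\le\ell(x)\ell(x')$, and $x\ell(x)$ is increasing. In the continuous case, $b\le p\ell(p)\le2b$. For $0<x\le x'\le1$,
\begin{equation}\label{eq:xi}
\sqrt{x'/x}\le\frac{\xi(x)}{\xi(x')}\le\sqrt{(x'/x)\,\ell(x/x')}\le\frac{x'}x.
\end{equation}
Hence $v$ is nondecreasing, $v(x)/\sqrt x$ is nonincreasing, and $|\xi'(x)|\le\xi(x)/x$. Integrating \eqref{eq:xi}, and using $\ell(a)\le\ell(s)\ell(a/s)$ for the last bound, gives
\begin{equation}\label{eq:int}
\begin{gathered}
\int_0^1s^{-1/4}\xi(s)\,ds\lesssim\xi(1),\qquad \int_0^a\xi(s)\,ds\lesssim v(a),\\
\int_a^1\frac{\xi(s)}s\,ds\lesssim\xi(a),\qquad \int_a^1\frac{\xi(s)}{s\,\ell(s)^2}\,ds\lesssim\frac{\xi(a)}{\ell(a)^2}.
\end{gathered}
\end{equation}
For positive $w\in[p,1]$, put $\Delta(w)=\ell(p/w)/(\ell(p)\ell(w))$. Then $\Delta(w)\ge\ell(w)^{-2}$. With $1/\ell(0)=0$,
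\begin{equation}\label{eq:Delta}
\int_0^w\frac{ds}{(s\vee p)\,\ell(s\vee p)^2}=\frac1{\ell(p)^2}+\frac1{\ell(w)}-\frac1{\ell(p)}\in\Big[\frac{\Delta(w)}2,\ \Delta(w)\Big].
\end{equation}
For the lower bound, note that either $\log(w/p)\ge1$ or $\ell(p)\le2\ell(w)$.

\begin{lemma}\label{lem:tilt}
If $H(0)\ge q$, then $\rho(H)=0$. If $0<H(0)<q$, there is $\lambda>0$ such that, with $W=\int e^{-\lambda t}dH$, the law $dQ=e^{-\lambda t}dH/W$ satisfies $D(Q\|H)=\delta$. For this $\lambda$ we have $e^{-\lambda}\le W\le q$ and $\log(q/W)=\lambda\E_Q[Y]$, and every law $H'$ satisfies
\begin{equation}\label{eq:subgrad}
\rho(H)-\rho(H')\le\frac1W\int_0^1e^{-\lambda t}\big(H'(t)-H(t)\big)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:dual} and $\rho\ge0$. In the second case, $D(Q\|H)=-\lambda\E_Q[Y]-\log W$ is continuous in $\lambda$, vanishes at $0$, and tends to $\log(1/H(0))>\delta$. This gives $\lambda$, the identity and $W\le q$. The bound $W\ge e^{-\lambda}$ holds since $Y\le1$.

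The dual objective at $\lambda$ equals $\E_Q[Y]\ge\rho(H)$, so $\lambda$ is optimal for $H$. Use the same $\lambda$ for $H'$, and write $W'=\int e^{-\lambda t}dH'$. Then $\rho(H)-\rho(H')\le\lambda^{-1}\log(W'/W)\le(W'-W)/(\lambda W)$. Integration by parts gives \eqref{eq:subgrad}.
\end{proof}

\subsection{Proofs of the evaluation results in Section~\ref{sec:eval}}\label{app:eval}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $w=\eta/\pi_0(A\mid X)\le1$ and $f_{\pi,t}=w\,\one\{A=\pi(X),\,Y(A)\le t\}$. Then $P_nf_{\pi,t}=\eta\bar F_\pi(t)$ and $Pf_{\pi,t}^2\le Pf_{\pi,t}=\eta F_\pi(t)$. Since $Pw=\eta d$, the envelope $\bar w=w\vee\sqrt\eta$ satisfies $\eta\le P\bar w^2\le2\eta d$.

Given $Q$, apply (F1) with radius $\epsilon^2/4$ to the graphs of the policies and to the reward thresholds, under the probability measure proportional to $\bar w^2dQ$. Two functions $f_{\pi,t}$ assigned to the same pair of centers are within $\epsilon\|\bar w\|_{L_2(Q)}$ of each other. There are at most $(4e/\epsilon)^{4G}$ pairs, so the covering hypothesis of (F2) holds.

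Let $x=2^{-j}\in[u,1]$ and $\Lambda=G\log(ed/x)+z=n\eta x\,\xi(x)^2$. Apply (F2) and (F3) to $\{f_{\pi,t}:F_\pi(t)\le x\}$, with $s^2=\eta x$ and $\theta=\beta\Lambda$. Here $\Gamma\lesssim\Lambda$. Dividing by $\eta$ and using $\xi(x)\le1$, we get
\[
\sup_{F_\pi(t)\le x}|\bar F_\pi(t)-F_\pi(t)|\lesssim\beta x\big(\xi(x)+\xi(x)^2\big)\le2\beta v(x).
\]
This fails with probability at most $e^{-\beta\Lambda}\le2^{-j-1}e^{-\beta(1+z)}$. Take a union bound over $j$, and for each $(\pi,t)$ choose $x$ with $x/2<F_\pi(t)\vee u\le x$. We obtain, for a universal $C_1\ge1$,
\[
|\bar F_\pi(t)-F_\pi(t)|\le C_1\beta\,v(F_\pi(t)\vee u)\qquad\text{for all }\pi,t.
\]
In particular, $S=\bar F_\pi(1)$ satisfies $|S-1|\le C_1\beta\xi(1)$. If $S\ge1/2$, then
\[
|\hat F_\pi-F_\pi|\le2|\bar F_\pi-F_\pi|+2F_\pi|S-1|\le4C_1\beta\,v(F_\pi\vee u).
\]
If $S<1/2$, then $v(F_\pi\vee u)\ge u\ge\xi(1)^2\ge(2C_1\beta)^{-2}$, and the claim follows from $|\hat F_\pi-F_\pi|\le1$.
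\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
We may assume $H(0)<q$, since otherwise $\rho(H)=0$. Take $\lambda,W,Q$ from Lemma~\ref{lem:tilt}. For $s\in(0,1]$ define
\[
I_s=\{t\in[0,1]:H(t)\le s\},\qquad \mu(s)=\frac1W\int_{I_s}e^{-\lambda t}H(t)\,dt.
\]
We have $\xi(H(t))\le\xi(1)+\int_{H(t)}^1\xi(s)\,ds/s$. So \eqref{eq:subgrad} and Fubini's theorem give
\begin{equation}\label{eq:layer}
\rho(H)-\rho(H')\le\gamma\Big(\xi(1)\mu(1)+\int_{H(0)}^1\mu(s)\frac{\xi(s)}s\,ds\Big).
\end{equation}

\emph{Step 1: bounds on $\mu$.} The set $I_s$ is an initial interval, of length $|I_s|$, and has probability at most $s$ under $H$. Writing $H(t)=\E_H[\one\{Y\le t\}]$ and integrating in $t$ first, we find
\begin{equation}\label{eq:mu1}
\mu(s)\le Q(I_s)\min\{|I_s|,1/\lambda\}\le1.
\end{equation}
Put $\theta=\ell(s)/4$. If $\lambda\le\theta$, then $dQ/dH\le e^\theta$, so $\mu(s)\le se^\theta$. If $\lambda>\theta$, we use $1/\lambda<1/\theta$ and the Donsker--Varadhan inequality
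\[
\theta\,Q(I_s)\le\delta+\log\big(1+s(e^\theta-1)\big)\le\delta+\theta se^\theta.
\]
Since $se^\theta=e^{1/4}s^{3/4}$, in both cases
\begin{equation}\label{eq:mu2}
\mu(s)\lesssim s^{3/4}+\frac{\delta}{\ell(s)}\min\Big\{|I_s|,\frac1{\ell(s)}\Big\}.
\end{equation}
In the continuous case with $b>0$, admissibility also gives $|I_s|\le Bs/b$.

\emph{Step 2: the case $p\le q$.} Let $y=x\vee p$, insert \eqref{eq:mu2} into \eqref{eq:layer}, and use \eqref{eq:int}. The terms $\xi(1)\mu(1)$ and $s^{3/4}$ contribute $O(\xi(1))$.

In the discrete case $H(0)\ge y/B$. The remaining term then contributes at most a constant times $\delta\xi(y/B)/\ell(y/B)^2\le B\delta\xi(y)/\ell(y)^2$.

In the continuous case, the range $s\ge y$ contributes $O(\delta\xi(y)/\ell(y)^2)$. The range $H(0)\le s<y$ is empty unless $y=p$. It then contributes at most a constant times
\[
\frac{B\delta}{b\,\ell(p)}\int_0^p\xi(s)\,ds\lesssim\frac{B\delta\,p\,\xi(p)}{b\,\ell(p)}\le\frac{2B\delta\,\xi(p)}{\ell(p)^2}.
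\]

\emph{Step 3: the case $q<p$.} This occurs only in the continuous case. With $t_1=\min\{1,1/\lambda\}$ we have $q\ge W\ge H(t_1)/e\ge bt_1/(eB)$. So \eqref{eq:mu1} gives $\mu(s)\le eB(s\wedge q)/b$. By \eqref{eq:int}, the bracket in \eqref{eq:layer} is at most
\[
\frac{eB}b\Big(q\,\xi(1)+\int_0^q\xi(s)\,ds+q\int_q^1\frac{\xi(s)}s\,ds\Big)\lesssim\frac{B\,v(q)}b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Suppose first that $u\le q$, so that $\xi(u)=1$. Put $x_j=2^{-j}u$. We claim that
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\frac{\sigma(x_j)}{\xi(x_j)}\lesssim\omega.
\end{equation}
By \eqref{eq:xi}, $1/\xi(x_j)\le2^{-j/2}$. In regimes I and IV we have $\sigma(x_j)=\omega$, and the claim follows. In regime II the sum is at most
\[
C\xi(1)+\delta\sum_{x_j>p}\frac1{\ell(x_j)^2}+\frac{\delta}{\ell(p)^2}\sum_{x_j\le p}\sqrt{x_j/p}.
\]
The last term is $O(\delta/\ell(u)^2)$, and it is absent if $p=0$. For $j\ge1$ we have $\ell(x_j)^{-2}\le2\int_{x_j}^{2x_j}ds/(s\ell(s)^2)$. So by \eqref{eq:Delta} the middle sum is at most $\ell(u)^{-2}+2\Delta(u)$. Since $\ell(u)^{-2}\le\Delta(u)$ and $\omega=\xi(1)+\delta\Delta(u)$, this proves \eqref{eq:sum}. Its first term gives $\sigma(u)\lesssim\omega$.

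For $0<x\le u/2$, the law $H^x$ is $B$-admissible, $H^x(0)\ge x$, and
\[
H^{2x}-H^x\le x=v(x)/\xi(x)\le v(H^x)/\xi(x).
\]
Lemma~\ref{lem:sens} gives $\rho(H^x)-\rho(H^{2x})\lesssim B\sigma(x)/\xi(x)$. Summing over $x=x_1,\dots,x_j$ yields $\rho(H^{x_j})-\rho(H^u)\lesssim B\omega$. By \eqref{eq:dual}, $\rho(H)\le\liminf_j\rho(H^{x_j})$. Also $\rho(H^u)\le\rho(H)$, because $H^u\ge H$.

Now suppose that $u>q$. In regime IV, $H(q/b)\ge q$, so $\int e^{-\lambda t}dH\ge qe^{-\lambda q/b}$. Then \eqref{eq:dual} gives $\rho(H)\le q/b=\omega$.

In regime III we may assume $p>0$. There is $t_0\le2/\ell(p)$ with $H(t_0)\ge p$: take $t_0=p/b$ in the continuous case and $t_0=0$ in the discrete case. Hence $\int e^{-\lambda t}dH\ge\max\{e^{-\lambda},pe^{-\lambda t_0}\}$, and the dual objective is at most
\[
\min\{1-\delta/\lambda,\ t_0+\log(q/p)/\lambda\}.
\]
If $\lambda\le\ell(p)$, the first entry is at most $1-\delta/\ell(p)=\omega$. Otherwise the second is at most $2\omega$.
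\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
If $u>q$, then $\tilde Q_\DRO\equiv0$ by Lemma~\ref{lem:tilt}, and Lemma~\ref{lem:bias} gives the result.

Let $u\le q$, and work on the event of Lemma~\ref{lem:conc}, with $K=C\beta^2\ge1$. Fix $\pi$, and write $H=F_\pi^u$ and $\tilde H=\hat F_\pi^{\,u}$. Then $H\ge F_\pi\vee u$, $\tilde H\ge u$ and $|\tilde H-H|\le Kv(H)$. By \eqref{eq:xi}, $v(H)\le\sqrt{uH}$. Therefore $H\le\tilde H+K^2u/2+H/2$, which gives
\begin{equation}\label{eq:compare}
F_\pi\le H\le B\tilde H,\qquad B=3K^2.
\end{equation}
So $\tilde H$ is $B$-admissible and $v(H)\le\sqrt B\,v(\tilde H)$. Apply Lemma~\ref{lem:sens} with $x=u$, first to $(H,\tilde H)$ with $\gamma=K$ and then to $(\tilde H,H)$ with $\gamma=K\sqrt B$. This gives $|\rho(\tilde H)-\rho(H)|\lesssim K^4\sigma(u)$. By Lemma~\ref{lem:bias}, both $\sigma(u)$ and $|\rho(H)-\rho(F_\pi)|$ are $O(\omega)$.
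\end{proof}

\subsection{Proofs of the performance guarantees in Section~\ref{sec:learn}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The regret of an empirical maximizer is at most twice the uniform evaluation error. So Theorem~\ref{thm:eval} gives the bound for $\tilde\pi_\DRO$, and integrating the tail in $\beta$ gives the bound in expectation.

Consider $\hat\pi_\DRO$. If $u>q$, then $\omega_0=1$, and every policy has regret at most $2\omega$ by Lemma~\ref{lem:bias}. Let $u\le q$, and work on the event of the preceding proof, which does not depend on $b$. It suffices to bound the nonnegative difference $\rho(\hat F_\pi)-\rho(\hat F_\pi^{\,u})$. For $b=0$ every law is $1$-admissible. So Lemma~\ref{lem:bias} and Theorem~\ref{thm:eval}, both used with $b=0$, give the bound involving $\omega_0$.

For $b>0$, \eqref{eq:compare} gives $\hat F_\pi\ge F_\pi/B-u$. Put $t_0=Bu/b$. If $t_0\ge1/2$, the claim follows from $R_\DRO\le1$. Suppose $t_0<1/2$. In the discrete case $\hat F_\pi$ is then $2B$-admissible, and Lemma~\ref{lem:bias} applies. In the continuous case, let $H_1$ be the law of $(Y-t_0)_+$ for $Y\sim\hat F_\pi$. It is $B$-admissible and $H_1\ge\hat F_\pi$. Hence
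\[
\rho(\hat F_\pi)\le t_0+\rho(H_1)\le t_0+\rho(H_1^u)+CB\omega\le t_0+\rho(\hat F_\pi^{\,u})+CB\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
We first check that $\omega\le\xi(1)+2\xi(p)/\ell(p)$. In regime I, use $\delta\le\ell(p)$. In regimes II and III, put $w=u\wedge q$. Then $\delta\le\ell(w)$ and $\xi(w)\ge1$, so $\ell(p/w)\le2\sqrt{w/p}\le2\xi(p)$. In regime IV, $\omega\le v(p)/b\le2\xi(p)/\ell(p)$. By \eqref{eq:xi}, $\xi(p)/\ell(p)\le\xi(1)/\sqrt{p\ell(p)}\le\xi(1)/\sqrt b$. This proves the first claim.

Since $u\le v(u)\le\xi(1)$, the other claims follow from $\kappa^{(n)}(\Pi)\ge\sqrt G/8$, which we now prove. Recall that $\kappa^{(n)}(\Pi)=\int_0^1\sqrt{\log\mathcal N(\epsilon^2)}\,d\epsilon$, where $\mathcal N(\epsilon)$ is the largest $\epsilon$-covering number of $\Pi$ in normalized Hamming distance on $n$ contexts. Take $G$ pairs $(x_i,a_i)$ shattered by the graphs, and repeat each $x_i$ at least $n/(2G)$ times. Policies at distance at most $1/8$ differ on at most $G/4$ of the $x_i$. By Hoeffding's inequality, a ball of that radius realizes at most $2^Ge^{-G/8}$ of the $2^G$ patterns. Thus $\log\mathcal N(1/8)\ge G/8$, and the bound follows.
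\end{proof}

\subsection{Proofs of the lower bounds in Section~\ref{sec:lower}}\label{app:lower}

For $0\le x\le1-b$, let $\nu_x$ put mass $x$ at $0$ and mass $1-b-x$ at $1$. The remaining mass $b$ is uniform on $[0,1]$ in the continuous case and is placed at $0$ in the discrete case. The law $\nu_x$ is affine in $x$. So by \eqref{eq:dual}, $r(x)=\rho(\nu_x)$ is convex and nonincreasing, and $J(x)=-r'(x-)$ is nonincreasing. For $0<x\le1/4$ and $\zeta\in[0,1]$,
\begin{equation}\label{eq:chi}
\chi^2(\nu_{x(1-\zeta)}\|\nu_x)\le(x\zeta)^2\Big(\frac1x+\frac1{1-b-x}\Big)\le2x\zeta^2.
\end{equation}

In our instances the potential rewards are conditionally independent given $X$, with laws $\nu_x$ for values $x\le1/4$. In the continuous case, membership in $\mathcal P$ requires a density. To obtain one, replace the rewards $0$ and $1$ by $\epsilon U$ and $1-\epsilon U$, with $U$ uniform and independent. This does not increase any $\chi^2$-divergence, and it changes each regret by at most $2\epsilon$. Since $\epsilon$ is arbitrary, we may work with $\nu_x$ itself.

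\begin{lemma}\label{lem:slope}
If $p\le y\le q$ and $y>0$, then $J(y/8)\gtrsim1+\delta/(y\ell(y)^2)$. If $q<p$, then $J(q/8)\gtrsim1/b$.
\end{lemma}

\begin{proof}
Consider the continuous case. We show that if $p\le y\le1$ and $0<x\le\min\{2y,3q/4\}$, then
\begin{equation}\label{eq:J}
J(x)\gtrsim1+\frac{\delta\wedge\ell(y)}{y\,\ell(y)^2}.
\end{equation}
Take $\lambda,W,Q$ from Lemma~\ref{lem:tilt} for $H=\nu_x$. Applying \eqref{eq:subgrad} with $H'=\nu_{x'}$ and $x'\uparrow x$ gives
\[
\frac1{J(x)}\le\frac{\lambda W}{1-e^{-\lambda}}\le(1+\lambda)W.
\]
We bound $W$ in two ways. First, put $E=b\min\{1,1/\lambda\}+(1+\lambda)e^{-\lambda}$. Direct integration gives
\[
W\le x+E,\qquad W\log(q/W)=\int\lambda te^{-\lambda t}\,d\nu_x\le E.
\]
If $W\ge7q/8$, then $x\le6W/7$, so $W\le7E$. Otherwise $\log(q/W)\ge1/8$, so $W\le8E$. In both cases
\begin{equation}\label{eq:W1}
(1+\lambda)W\lesssim b+e^{-\lambda/2}.
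\end{equation}
Second, $\log(dQ/d\nu_x)$ is at most $\lambda$ everywhere and at most $0$ at the reward $1$. So $\delta\le\lambda Q(Y<1)$, which gives
\begin{equation}\label{eq:W2}
\delta W\le\lambda x+b.
\end{equation}
Inequality \eqref{eq:W1} shows that $J(x)\gtrsim1$. Note that $b\le p\ell(p)\le y\ell(y)$. If $\lambda>2\ell(y)$, then \eqref{eq:W1} gives $1/J(x)\lesssim y\ell(y)$. Otherwise \eqref{eq:W2} gives $1/J(x)\lesssim y\ell(y)^2/\delta$. This proves \eqref{eq:J}.

For the first claim, take $x=y/8$ and use $\delta\le\ell(y)$. For the second, take $x=q/8$ and $y=p$. Then $\delta>\log(1/p)\ge\ell(p)/2$, because $p\le1/4$, and $p\ell(p)\le2b$.

In the discrete case, $\nu_x$ is the law with $b=0$ and parameter $x+b$. Since $b\le y$ and $b\le q/2$, we have $y/8+b\le\min\{2y,3q/4\}$. So \eqref{eq:J} for $b=0$ applies.
\end{proof}

\begin{lemma}\label{lem:test}
Let $m\ge2$, and let the laws $\mu_0,\dots,\mu_m$ satisfy $n\chi^2(\mu_j\|\mu_0)\le\frac12\log m$. If $j$ is uniform on $\{1,\dots,m\}$, every guess $\hat\jmath$ based on $n$ draws from $\mu_j$ is wrong with probability at least $1/7$.
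\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
\[
\mu_j^n(\hat\jmath=j)\le\big(1+\chi^2(\mu_j\|\mu_0)\big)^{n/2}\mu_0^n(\hat\jmath=j)^{1/2}\le m^{1/4}\mu_0^n(\hat\jmath=j)^{1/2}.
\]
By concavity of the square root, the average over $j$ is at most $m^{-1/4}<6/7$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $0<\tau\le1/8$ and $\zeta=\min\{1,\xi(\tau)/6\}$. There is a class $\Pi$ of graph dimension at most $G$ on which every rule with values in $\Pi$ satisfies
\[
7\sup_{\mathcal P}\E[R_\DRO(\pi_n)]\ge r(\tau-\tau\zeta)-r(\tau)\ge\int_{\tau-\tau\zeta}^{\tau}J(x)\,dx\ge\tau\zeta J(\tau).
\]
\end{lemma}

\begin{proof}
The last two inequalities follow from convexity. For the first, put $L=\lfloor1/(4\tau)\rfloor\ge2$, so that $1/8\le L\tau\le1/4$. Let $X$ be uniform on $G$ blocks of $L$ contexts each, and label the actions $0,\dots,d-1$. Each nonzero action is logged with probability $\eta$, and action $0$ with probability $1-(d-1)\eta\ge\eta$.

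A \emph{cell} is a context together with a nonzero action, so each block has $m=L(d-1)$ cells. A policy in $\Pi$ picks one cell per block. It plays the cell's action at the cell's context and plays $0$ elsewhere.

The graphs shatter no two pairs $(x,a),(x',a')$ from one block. If both actions are nonzero, no graph contains both pairs. If both are zero, no graph omits both. If $a\ne0=a'$, then containing the first pair determines whether the second is contained. So the graph dimension is at most $G$.

In each block, hide one cell uniformly and independently. Action $0$ has reward law $\nu_0$, hidden cells have law $\nu_{L\tau(1-\zeta)}$, and all other cells have law $\nu_{L\tau}$. A policy that misses the hidden cell in a fraction $f$ of the blocks has reward law $\nu_{\tau-\tau\zeta+f\tau\zeta}$. By convexity, its regret is at least $f\,(r(\tau-\tau\zeta)-r(\tau))$.

It remains to show $\E f\ge1/7$. Fix a block, and condition on the hidden cells of the others. Let $\mu_j$ be the law of one observation when cell $j$ is hidden, and $\mu_0$ the law when no cell of this block is hidden. Each cell is observed with probability $\eta/(GL)$. So \eqref{eq:chi} gives
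\[
n\chi^2(\mu_j\|\mu_0)\le\frac{2n\eta\tau\zeta^2}G\le\frac1{18}\log\frac{ed}\tau\le\frac7{18}\log m,
\]
where we used $ed/\tau\le16em\le m^7$. Lemma~\ref{lem:test} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We combine Lemmas~\ref{lem:slope} and~\ref{lem:block}. When $\omega$ is a sum of two terms, we use the value of $\tau$ that belongs to the larger one.

\emph{Regime IV.} The choice $\tau=q/8$ gives a bound of order $(q/b)\min\{1,\xi(q)\}=\omega$.

\emph{The second term in regime I.} Take $\tau=p/8$. Since $\xi(p)\le1$, we have $\zeta\ge\xi(p)/6$. Thus $\tau\zeta J(\tau)\gtrsim\delta\xi(p)/\ell(p)^2$.

\emph{The second term in regime II, and regime III.} Put $w=u\wedge q\ge p$ and $\tau=w/36$. Then $\xi(\tau)\ge6\xi(w)\ge6$, so $\zeta=1$. Since $J$ is nonincreasing, Lemma~\ref{lem:slope} and \eqref{eq:Delta} give
\[
\int_0^\tau J(x)\,dx\ge\frac1{36}\int_0^wJ\Big(\frac{s\vee p}8\Big)ds\gtrsim w+\delta\Delta(w).
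\]
In regime II, $\delta\Delta(w)$ is the second term of $\omega$. In regime III the right side equals $q+\omega\delta/(1+\delta)$. This is at least $\omega/e$, as one sees by treating $\delta\le1$ and $\delta>1$ separately and using $\omega\le1$.

\emph{The term $\xi(1)$ in regimes I and II.} Here $\xi(1)\le1$. If $\delta\le1$, the choice $\tau=q/8$ gives $\tau\zeta J(\tau)\gtrsim\xi(1)$. If $\delta>1$, put $y=p\vee u$. The second term of $\omega$ is then at least $\xi(y)/\ell(y)^2\ge\xi(1)/(\sqrt y\,\ell(y)^2)\gtrsim\xi(1)$, so the preceding bounds suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Fix $y'\in[y,q]$, and put $\tau=y'/8$ and $\zeta=\sqrt{N/(n\eta y')}\le1$. Let $X$ be uniform on contexts $x_1,\dots,x_N$ that are shattered with the actions $a_i\ne a_i'$. At $x_i$, log $a_i$ with probability $\eta$ and divide the rest equally among the other actions. According to an independent fair bit, $a_i$ has reward law $\nu_{\tau(1-\zeta)}$ or $\nu_\tau$. Every other action has law $\nu_{\tau(1-\zeta/2)}$.

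The class $\Pi$ contains a policy that is optimal at every $x_i$; let $\nu_{x^*}$ be its reward law. Read the decision whether to play $a_i$ as a guess of the $i$th bit. A policy that is wrong on a fraction $f$ of the bits has reward law $\nu_x$ with $x=x^*+f\tau\zeta/2\le\tau$. By convexity, its regret is at least $f\tau\zeta J(\tau)/2$.

Condition on all bits but one. Apply Lemma~\ref{lem:test} with $m=2$, taking for $\mu_0$ the alternative with reward law $\nu_\tau$. By \eqref{eq:chi}, $n\chi^2\le2n\eta\tau\zeta^2/N=1/4\le\frac12\log2$, so $\E f\ge1/7$. By Lemma~\ref{lem:slope}, the worst-case expected regret is at least
\[
c\sqrt{\frac N{n\eta}}\Big(\sqrt{y'}+\frac\delta{\sqrt{y'}\,\ell(y')^2}\Big).
\]
The choice $y'=y$ gives the second term of the theorem, which for $\delta>1$ is at least a constant times the first. For $\delta\le1$, the choice $y'=q$ gives the first term.
\end{proof}

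\subsection{Proof of the extension in Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
We use a representation of Kusuoka type \cite{kusuoka}. By \eqref{eq:dualk}, the robust value depends only on the reward law. We may therefore realize the reward as the quantile function $H^{-1}$ on $(0,1)$. By rearrangement, it suffices to consider nonincreasing densities $Z$ with $\|Z\|_k\le c_k$. With $g(x)=\int_0^xZ$, Fubini's theorem gives
\[
\rho_k(H)=\inf_Z\int_0^1\big(1-g(H(t))\big)\,dt.
\]
Each $g$ is concave and nondecreasing with $g(0)=0$, and $g(x)\le c_kx^{1/k_*}$ by H\"older's inequality. So for $x'<x$ we have $0\le g(x)-g(x')\le c_kx^{-1/k}(x-x')$. Therefore, reading $0/0$ as $0$,
\[
|\rho_k(\hat F_\pi)-\rho_k(F_\pi)|\le c_k\int_0^1\frac{|\hat F_\pi-F_\pi|}{(\hat F_\pi\vee F_\pi)^{1/k}}\,dt.
\]

\emph{Upper bound.} Put $\Psi(x)=x^{1/k_*}\xi(x)$, and work on the event of Lemma~\ref{lem:conc}, with $K=C\beta^2\ge1$. Where $F_\pi\ge u$, the integrand is at most $K\Psi(F_\pi)$. Elsewhere it is at most $|\hat F_\pi-F_\pi|^{1/k_*}\le(Ku)^{1/k_*}\le K\Psi(u)$.

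If $k>2$, then \eqref{eq:xi} gives $\Psi(x)\le x^{1/k_*-1/2}\sqrt{\ell(x)}\,\xi(1)\le C_k\xi(1)$. If $k\le2$, then $\Psi$ is nonincreasing and $F_\pi(t)\vee u\ge t(b\vee u)$. So $\Psi(F_\pi(t)\vee u)\le\sqrt{\ell(t)/t}\,\Psi(b\vee u)$, which is integrable in $t$. In both cases the uniform evaluation error is at most $C_kc_kK\omega^{(k)}$, and the regret bound follows.

\emph{Lower bound.} Now let $r(x)=\rho_k(\nu_x)$. It is convex and nonincreasing by \eqref{eq:dualk}, so Lemma~\ref{lem:block} holds for $R^k_\DRO$ with the same proof. With $a=\min\{1,c_k-1\}$,
\[
a\,x^{1/k_*}\le1-r(x)\le c_k(x+b)^{1/k_*}.
\]
The right inequality is H\"older's inequality for the event $\{Y<1\}$. For the left, take $Z=1-s+(s/x)\one_{(0,x)}$ with $s=ax^{1/k_*}$, which satisfies $\|Z\|_k\le1+a\le c_k$.

Choose $A_1\ge4$ with $aA_1^{1/k_*}\ge2c_k+1$, and put $b_0=1/(2A_1)$. For positive $\tau\in[b,b_0]$ we get $r(\tau)-r(A_1\tau)\ge\tau^{1/k_*}$. By convexity, $\tau J(\tau)\ge\tau^{1/k_*}/A_1$. Lemma~\ref{lem:block} now gives the lower bound $\zeta\tau^{1/k_*}/(7A_1)$.

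If $k>2$, take $\tau=b_0$, so that $\zeta\ge\xi(1)/6$. If $k\le2$, take $\tau=\min\{b\vee u,b_0\}\ge b_0(b\vee u)$, so that $\zeta\ge\xi(b\vee u)/6$. Either choice gives $c'\omega^{(k)}$.
\end{proof}

\end{document}
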